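# Active Grammatical Inference with Positional Policies: A Dichotomy for Minor-Closed Environments and Bounded Revisits

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-Markovian reward given by an unknown $n$-state automaton can be learned with $L^*$ when the agent can produce every trace. An agent with a positional (Markovian and deterministic) policy generally cannot. Topper, Atia, Trivedi, and Velasquez showed that it is NP-complete to decide whether such a policy can realize a given membership query. This leaves open whether other queries would suffice to learn the reward. We answer this question when queries and counterexamples are positional trajectories that visit each state at most $c$ times.

In a known environment with $N$ states and directed treewidth $k$, we identify the reward on these trajectories in time $(nN)^{O(c(k+1))}$, up to a polynomial factor in the input size. For fixed $c$, this leads to a dichotomy over all classes of environment graphs closed under butterfly minors. If directed treewidth is bounded, inference is polynomial. Otherwise, it is polynomial if and only if arbitrary branching programs are learnable with queries. Assuming pseudorandom functions in $\mathsf{NC}^1$, inference is intractable already in deterministic gridworlds, and our exponent is optimal up to a constant factor for $k\ge1$. In contrast, queries that use one bit of memory suffice to learn the reward on simple paths in polynomial time in every environment.

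## Introduction

Many planning objectives depend on the order of past events, and finite automata are the usual way to represent them (Icarte et al. 2018). When the automaton is unknown, the $L^*$ algorithm (Angluin 1987) can infer it from membership and equivalence queries. Each membership query must then be turned into behavior in the environment.

Topper et al. (2022) identified an obstacle for agents that use positional policies, such as the greedy policies of Q-learning: deciding whether a given trace can be produced is NP-complete. That result does not determine the complexity of learning. A learner chooses its own queries and might avoid the difficult ones. Conversely, the queries that positional policies allow might be easy to recognize and yet of little use.

In this paper, we study the learning problem itself, on positional trajectories with at most $c$ visits per state. We show that both possibilities occur, and that the directed treewidth $k$ of the environment separates them. We give a learner that is polynomial for fixed $c$ and $k$ (Theorem 3), and whose hypothesis supports optimal planning over these trajectories (Corollary 1). On every butterfly-minor-closed class of unbounded directed treewidth, the problem is instead equivalent to learning branching programs (Theorem 1). The hard environments are ones in which realizability of a query is easy to decide.

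We also determine the cost of the two resources involved, assuming that branching programs are not learnable. For $k\ge 1$, the optimal exponent of the running time is $\Theta(ck)$ (Theorems 2 and 3). To learn efficiently in all environments on trajectories with $\mu$ visits per state, queries with $2\mu$ visits are sufficient and $2\mu-1$ are not (Theorem 4).

The positive result rests on a different way of combining experiments. $L^*$ joins the beginning of one trajectory to the end of another, and the result need not be positional. We instead follow one policy inside a region of the state space and another policy outside it.

## Related Work

Active inference of non-Markovian rewards is studied in (Gaon and Brafman 2020; Rens et al. 2020; Xu et al. 2021; Dohmen et al. 2022). These methods do not confine the learner to positional experiments. For example, the policies of Rens et al. remember how much of the query has been produced. Learning with a teacher that leaves some queries unanswered is treated in (Leucker and Neider 2012; Moeller et al. 2023), where constraint solvers find minimal automata.

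Our hardness proofs use the observation of Pitt and Warmuth (1990) that an automaton can simulate a space-bounded computation when its input is repeated. This underlies the hardness of learning automata from examples (Kearns and Valiant 1994). Unrestricted membership queries defeat the construction, because the copies can be varied separately. Angluin and Kharitonov (1995) make such queries useless for other concept classes. Here the policy itself forces the copies to agree, through shared vertices in the spirit of (Fortune, Hopcroft, and Wyllie 1980).

Directed treewidth was introduced by Johnson et al. (2001). They, and later de Oliveira Oliveira (2016), exploit the fact that paths cross the parts of a decomposition few times. Lemma 5 is a version of this fact. Finding a simple path accepted by a *known* automaton is studied in (Bagan, Bonifati, and Groz 2020). Our treatment of counterexamples adapts the learning of multiplicity word and tree automata (Beimel et al. 2000; Habrard and Oncina 2006; Marušić and Worrell 2015).

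The closest result to ours is the NP-completeness theorem of Topper et al. (2022). We know of no earlier classification of learning under positional queries.

## Preliminaries

**Definition 1** (Non-Markovian Reward Decision Process). *An NMRDP $M=(X,x_0,A,P,\mathsf{AP},L,R)$ has $N\ge2$ states $X$, an initial state $x_0$, actions $A$, transition probabilities $P$, and a labeling $L:X\to2^{\mathsf{AP}}\cup\{\varepsilon\}$. The reward $R(x_0\cdots x_T)$ is $1$ if a hidden deterministic finite automaton (DFA) with at most $n$ states accepts $L(x_0)\cdots L(x_T)$, and is $0$ otherwise.*

The graph $G(M)$ has an arc $(x,y)$ when $P(x,a,y)>0$ for some action $a$. A *trajectory* is a walk from $x_0$ in this graph. Its *load* is the largest number of times that it visits one state. Loops are allowed in trajectories, but are ignored when we speak of graph classes and width.

**Definition 2** (Positional Trajectory). *A trajectory $x_0\cdots x_T$ is positional if some $\pi:X\to A$ satisfies $P(x_i,\pi(x_i),x_{i+1})>0$ for all $i<T$. We write $\mathcal P_c$ for the set of positional trajectories of load at most $c$.*

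Thus $\mathcal P_1$ consists of the simple paths from $x_0$. In a deterministic environment, it includes every episode in which a positional policy reaches a terminal state.

**Definition 3** (Positional Inference Problem $\mathrm{PI}_c$). *The learner is given $n$ and all of $M$ except $R$. A membership query names $w\in\mathcal P_c$ and returns $R(w)$. An equivalence query names a Boolean circuit $h$ on encoded trajectories. The teacher returns some $w\in\mathcal P_c$ with $h(w)\ne R(w)$, or confirms that there is none. A polynomial learner runs in time $\mathrm{poly}(|M|,n)$ and, against every teacher, obtains confirmation with probability at least $2/3$.*

As in (Topper et al. 2022), a query may name a trajectory that merely has positive probability. In deterministic environments, which include all our hard instances, a query is a single execution of a policy.

A set $Z$ *guards* a set $S$ of vertices if every walk that starts and ends in $S$, but does not stay in $S$, visits $Z\setminus S$.

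**Definition 4** (Directed Treewidth; Johnson et al. 2001). *A directed tree decomposition is a rooted tree whose nodes carry nonempty bags that partition the vertices. Each tree edge carries a set that guards, and is disjoint from, the union of the bags below it. The width is at most $k$ if every bag, together with the guards on its incident edges, has at most $k+1$ vertices. Directed treewidth is the least possible width.*

A *butterfly minor* is obtained from a subgraph by repeatedly contracting an arc that is the only arc leaving its tail or the only arc entering its head. The *cylindrical grid* of order $K$ has vertices $(i,j)\in[K]\times[2K]$. Its arcs are $(i,j)\to(i,j+1)$, cyclically in $j$, together with $(i,j)\to(i+1,j)$ for odd $j$ and $(i,j)\to(i-1,j)$ for even $j$. We use the following result.

**Directed Grid Theorem** (Kawarabayashi and Kreutzer 2015). *For every $K$, each digraph of sufficiently large directed treewidth has the cylindrical grid of order $K$ as a butterfly minor.*

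Our benchmark for hardness is the problem $\mathrm{BP}$ of learning an unknown $f:\{0,1\}^m\to\{0,1\}$ computed by a branching program with at most $s$ nodes. The learner has membership and equivalence queries as above, now on all of $\{0,1\}^m$, and polynomial time means $\mathrm{poly}(m,s)$. Since success is confirmed by the teacher, any constant success probability can be amplified.

If there are pseudorandom functions in $\mathsf{NC}^1$, then $\mathrm{BP}$ has no polynomial learner. Such functions have polynomial-size branching programs, and testing hypotheses on fresh random inputs turns a learner into a distinguisher (Kharitonov 1993). They exist under the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers (Naor and Reingold 2004). See (Ding, Jain, and Komargodski 2026) for further constructions.

## Complexity

We begin with the classification. Its tractable case is proved in the next section.

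**Theorem 1.** *Fix $c\ge1$ and a class $\mathcal G$ of digraphs closed under butterfly minors. Consider $\mathrm{PI}_c$ on the NMRDPs with $G(M)\in\mathcal G$.*

1. *If $\mathcal G$ has bounded directed treewidth, there is a polynomial learner.*
2. *Otherwise, there is a polynomial learner if and only if $\mathrm{BP}$ has one.*

All our lower bounds use one family of graphs.

**Definition 5** (Braid). *The open braid with $r$ lanes and $d$ positions has junctions $u_{\ell,i}$ for $1\le\ell\le r$, $0\le i\le d$, and pivots $v_{\ell,i}$ for $0\le\ell\le r$, $1\le i\le d$. Its arcs are*
$$u_{\ell,i-1}\to v_{\ell-1+b,\,i}\to u_{\ell,i}\qquad(b\in\{0,1\})$$
*and $u_{\ell,d}\to u_{\ell+1,0}$ for $\ell<r$. The closed braid also has the arc $u_{r,d}\to u_{1,0}$.*

A *lap* of lane $\ell$ that *writes* $b_1\cdots b_d$ is the path $u_{\ell,0},v_{\ell-1+b_1,1},u_{\ell,1},\dots,u_{\ell,d}$.

We regard a braid as a deterministic environment with two actions and initial state $u_{1,0}$. In the open braid, $u_{r,d}$ is absorbing. Each state is labeled by the parity of its first index, so the successors of a state have distinct labels. A DFA can therefore track the current state. A trace also determines its trajectory, so it is easy to decide whether a positional policy can produce it.

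**Lemma 1.** *The open braid is a butterfly minor of the cylindrical grid of order $2d+2r$.*

*Proof.* For lane $\ell$ and position $i$, put $j=4i-3$ and take the two paths
$$(2\ell,j),(2\ell{+}1,j),(2\ell{+}1,j{+}1),(2\ell{+}1,j{+}2),(2\ell{+}1,j{+}3),(2\ell,j{+}3),(2\ell,j{+}4),$$
$$(2\ell,j),(2\ell,j{+}1),(2\ell{-}1,j{+}1),(2\ell{-}1,j{+}2),(2\ell,j{+}2),(2\ell,j{+}3),(2\ell,j{+}4).$$
For $\ell<r$, add a link from $(2\ell,4d+1)$. It follows its row to the odd column $4d+1+2(r-\ell)$, moves to row $2\ell+2$, and follows that row to column $1$. The links are disjoint because their turning columns decrease.

In the union of these paths, the arcs $(2\ell+1,j+1)\to(2\ell+1,j+2)$ for $0\le\ell\le r$ and $(2\ell,j+3)\to(2\ell,j+4)$ for $1\le\ell\le r$ are the only arcs leaving their tails. Contract them to $v_{\ell,i}$ and $u_{\ell,i}$, respectively, and set $u_{\ell,0}=(2\ell,1)$. Every other vertex has one incoming and one outgoing arc. Suppressing these vertices leaves the braid. □

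**Lemma 2.** *A polynomial learner for $\mathrm{PI}_c$ on open braids yields a polynomial learner for $\mathrm{BP}$.*

*Proof.* Let $f$ have $m$ variables and at most $s$ nodes. Take $r=s$ and $d=2m$. For a bit string $\xi$, let $\hat\xi$ be obtained by following each bit with its complement. Call a trajectory *well formed* if it consists of one lap of each lane, in order, where lap $\ell$ writes $\hat\xi^\ell$ for some $\xi^\ell\in\{0,1\}^m$. Such a trajectory has the following property.

$(*)$ If $\xi^\ell\ne\xi^{\ell+1}$, then at some position $i$, lap $\ell$ writes $1$ and lap $\ell+1$ writes $0$. Both laps visit $v_{\ell,i}$, and they leave it by different arcs.

Hence a well-formed positional trajectory has $\xi^1=\dots=\xi^r$. Conversely, the well-formed trajectory $w(\xi)$ in which every lap writes $\hat\xi$ is a simple path.

Define a reward $R_f$ that is $0$ on trajectories that are not well formed. On a well-formed trajectory, it runs the branching program and reads the variable for step $\ell$ from $\xi^\ell$. A DFA computes $R_f$ by storing the environment state, the lap, the program node and a constant number of bits. Its size is polynomial in $m$ and $s$. On positional trajectories of any load, $R_f(w(\xi))=f(\xi)$ and all other rewards are $0$.

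We can thus simulate the learner. Each membership query requires at most one query to $f$. For a hypothesis $h$, we submit $\xi\mapsto h(w(\xi))$ to the teacher for $f$ and turn a counterexample $\xi$ into $w(\xi)$. That teacher confirms no later than the moment when $h$ is correct on $\mathcal P_c$. □

*Proof of Theorem 1.* Part 1 follows from Theorem 3 below. For part 2, suppose that $\mathcal G$ has unbounded directed treewidth.

($\Longrightarrow$) By the Directed Grid Theorem and Lemma 1, $\mathcal G$ contains every open braid. Lemma 2 then gives a learner for $\mathrm{BP}$.

($\Longleftarrow$) Encode sequences of at most $cN$ states by strings of a fixed length. Let $f$ equal $R$ on $\mathcal P_c$ and $0$ elsewhere. This function has a polynomial-size branching program. It scans its input once to check the encoding and run the DFA, once per state to count visits, and once per state–action pair to check successors.

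Run the $\mathrm{BP}$ learner on $f$. Answer membership queries outside $\mathcal P_c$ by $0$, and forward all other queries. Every counterexample is valid for $f$, and we stop when our teacher confirms. □

The hardness extends to gridworlds and to randomized exploration.

**Proposition 1.** *If $\mathrm{BP}$ has no polynomial learner, then neither does $\mathrm{PI}_c$ on deterministic square gridworlds with five labels. This remains true if the learner may also query positional trajectories of any load, and may run randomized stationary Markovian policies while observing the reward at every step.*

*Proof.* The open braid is planar by Lemma 1 and has maximum degree four. A subdivision of it can therefore be drawn in polynomial time in a square grid of polynomial size (Valiant 1981). Label cell $(i,j)$ by $i+2j\bmod5$, so that the labels identify the moves. The DFA rejects any trajectory that leaves the drawing, and the proof of Lemma 2 applies unchanged. That proof already answers positional queries of any load.

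For randomized policies, repeat each bit of $\hat\xi$ exactly $\lambda=m+s$ times. The simulator runs each policy in the known environment. It reports $f(\xi)$ on a prefix $w(\xi)$ and $0$ on every other prefix.

An error requires a well-formed prefix with $\xi^\ell\ne\xi^{\ell+1}$. By $(*)$, there is then a block of $\lambda$ pivots, each left toward lane $\ell$ on its first visit and toward lane $\ell+1$ on its second. We may generate a run by drawing in advance an independent sequence of successors for every state. For a fixed block, the event then has probability at most $4^{-\lambda}$. There are at most $2ms$ blocks and polynomially many runs, so the total error probability is exponentially small. □

When the width and load are bounded, there are too few laps to simulate the program as in Lemma 2. We instead put all copies of the input in one lap, and use the laps to check them with hidden random fingerprints.

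**Theorem 2.** *Suppose that $\mathrm{BP}$ has no polynomial learner, and fix $c,k\ge1$ and $\eta>0$. No polynomial learner for $\mathrm{PI}_c$ always makes at most $n^{ck-\eta}$ membership queries, even on deterministic NMRDPs with directed treewidth at most $k$ and $N\le n^\eta$.*

*Proof.* Given $m$ and $s$, take the closed braid with $k$ lanes and $2ms$ positions. Deleting $Z=\{u_{1,0},\dots,u_{k,0}\}$ leaves an acyclic graph. A star with root bag $Z$, singleton leaves and guards $Z$ therefore has width $k$.

A trajectory is now well formed if it consists of $ck$ consecutive laps, each writing $\hat\zeta$ for some $\zeta\in\mathbb F_2^{ms}$. If it is positional, the first $k$ laps write the same word by $(*)$. The later laps repeat them, since each junction is always left by the same arc. Conversely, each $\zeta$ gives a trajectory $w(\zeta)\in\mathcal P_c$ whose laps all write $\hat\zeta$.

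Let $V$ be the subspace of vectors $(\xi,\dots,\xi)$ with $s$ equal blocks. Choose independent, uniformly random linear maps $g_1,\dots,g_{ck}:\mathbb F_2^{ms}\to\mathbb F_2^b$ that vanish on $V$. The target DFA does three things:

- It rejects trajectories that are not well formed.
- In the first lap it runs the program for $f$, reading step $j$ from block $j$.
- In lap $j$ it evaluates $g_j$ on the vector written in that lap, and rejects if the value is nonzero.

If it has not rejected, it returns the output of the program. This takes at most $n=2^b\rho$ states, where $\rho\ge N$ is polynomial in $m$ and $s$. Choose $b=\lceil(2ck/\eta)\log_2\rho\rceil$. Then $n$ is polynomial in $m$ and $s$, and $\rho\le n^{\eta/(2ck)}$. Hence $N\le n^\eta$ and
$$2^{bck}=(n/\rho)^{ck}\ge n^{ck-\eta/2}.$$

Suppose that the stated learner exists, and simulate it up to its time and query bounds. Answer the query $w(\xi,\dots,\xi)$ by $f(\xi)$ and every other membership query by $0$. Handle equivalence queries as in Lemma 2.

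This simulation is independent of the maps $g_j$. It differs from a run against the target only if some queried $\zeta\notin V$ lies in all their kernels. For each such $\zeta$, this has probability $2^{-bck}$. The total probability is at most $n^{-\eta/2}$. We thus learn $f$ in polynomial time with probability at least $2/3-o(1)$, a contradiction. □

In particular, under the same assumption, no learner is polynomial in $c$, $|M|$ and $n$ together, even for directed treewidth one.

## Methodology

One might try to run $L^*$ on the product of the reward with an automaton for $\mathcal P_c$. This product can be exponentially large. The open braid with two lanes and $2m$ positions has directed treewidth one, yet by $(*)$ an automaton for its simple paths needs at least $2^m$ states. We therefore organize the observation tables by regions of the environment.

Append a new sink $\dashv$, labeled $\varepsilon$, to every trajectory, and let $X^+=X\cup\{\dashv\}$. The *list* of a state $x$ in a trajectory $w$ records the states that follow the successive visits to $x$. The lists determine $w$: start at $x_0$ and always take the first unused entry.

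Call a list at $x$ *admissible* if it has at most $c$ entries and those other than $\dashv$ lie in the support of one action at $x$. A trajectory belongs to $\mathcal P_c$ exactly when all its lists are admissible.

**Definition 6** (Signature). *For $S\subseteq X^+$, the signature $\sigma_S(w)$ is the sequence of arcs of $w$ with exactly one endpoint in $S$. Let $w|_S$ be the family of lists of the states in $S$. If $w\in\mathcal P_c$ and $\sigma_S(w)=\sigma$, then $w|_S$ is an inside of type $(S,\sigma)$, and $w|_{X^+\setminus S}$ is an outside of that type.*

**Lemma 3.** *Let $w,w'\in\mathcal P_c$ have the same signature on $S$. Replacing $w|_S$ by $w'|_S$ gives a trajectory in $\mathcal P_c$. It has the same signature as $w$ on every set that contains $S$ or is disjoint from $S$.*

*Proof.* The arcs of the signature cut both trajectories into segments that lie alternately inside and outside $S$. Corresponding segments have the same endpoints. Replace the segments of $w$ inside $S$ by those of $w'$. The resulting walk has the stated lists, all of which are admissible. Only arcs with both endpoints in $S$ have changed, and these cross none of the sets in the statement. □

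An inside $p$ and an outside $o$ of the same type therefore form a legal query $p\cup o$. Moreover, exchanges on disjoint sets can be made one after another.

**Lemma 4.** *The matrix $\big(R(p\cup o)\big)_{p,o}$, indexed by the insides and outsides of type $(S,\sigma)$, has rank at most $n^{|\sigma|}$ over $\mathbb F_2$.*

*Proof.* Let $\mathbf q$ assign a DFA state to each term of $\sigma$. A segment *agrees* with $\mathbf q$ if its labels take the DFA from the state assigned before it to the state assigned after it. For this purpose, the first segment starts in the initial DFA state, and the last must end in an accepting state.

The inside $p$ and the signature determine the segments in $S$. Let $\alpha_{\mathbf q}(p)$ indicate that they all agree with $\mathbf q$, and define $\beta_{\mathbf q}(o)$ likewise. By determinism,
$$R(p\cup o)=\sum_{\mathbf q}\alpha_{\mathbf q}(p)\,\beta_{\mathbf q}(o).$$
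This is a sum of at most $n^{|\sigma|}$ matrices of rank at most one. □

We next find a hierarchy of regions with short signatures.

**Lemma 5.** *Suppose that $G=G(M)$ has directed treewidth $k$. In time $N^{k+O(1)}$, we can build a rooted binary tree with leaf set $X^+$ with the following property. If $S_t$ is the set of leaves below a node $t$, then every $w\in\mathcal P_c$ satisfies*
$$|\sigma_{S_t}(w)|\le z:=2c(3k+6)+2.$$

*Proof.* We first claim that for every $Z\subseteq X$ there is a set $Y$ with $|Y|\le k+1$ such that each strong component of $G-Y$ contains at most $|Z|/2$ vertices of $Z$.

This is trivial for $Z=\emptyset$. Otherwise, take a deepest node of a width-$k$ decomposition whose subtree contains more than half of $Z$. Let $Y$ consist of its bag and incident guards. A strong component of $G-Y$ either lies in the subtree of one child or misses the whole subtree, which proves the claim. We find a smallest suitable $Y$ by exhaustive search.

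Now let $C$ be a strong component of $G-Z$, where $|Z|\le2k+4$. We recursively build a tree on $C$. Choose $Y$ for $Z$ and any $v\in C$, and put $Z'=Z\cup Y\cup\{v\}$, so that $|Z'|\le3k+6$. Let $C_1,\dots,C_j$ be the strong components of $G-Z'$ inside $C$, in topological order.

Each $C_i$ lies in a strong component $B$ of $G-Y$. Put $Z_i=Y\cup\{v\}\cup(Z\cap B)$, which has at most $2k+4$ vertices. A closed walk through $C_i$ that avoids $Z_i$ stays in $B$, and so avoids $Z'$. Thus $C_i$ is a strong component of $G-Z_i$. It is smaller than $C$, and we recurse on it.

Join the trees for $C_1,\dots,C_j$ one at a time, and then attach the vertices of $C\cap Z'$ one at a time. We check that $Z'$ guards every union $S$ formed in this way. A walk that leaves $C$ and returns must visit $Z$, which is disjoint from $C$. For walks within $C$, there are two cases.

- If $S=C_1\cup\dots\cup C_i$, the topological order prevents a walk that avoids $Z'$ from leaving $S$ and returning.
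- If $S\supseteq C\setminus Z'$, every vertex of $C\setminus S$ belongs to $Z'$.

Apply this procedure to each strong component of $G$, with $Z=\emptyset$. Join the results in topological order, which forms sets guarded by $\emptyset$, and finally attach $\dashv$. There are at most $N$ recursive calls.

If $S$ has a guard of size $g$, every excursion of $w$ from $S$ back to $S$ uses a visit to the guard. There are at most $cg$ excursions, so $|\sigma_S(w)|\le2cg+2$. A singleton has signature length at most $2c$. □

We can now describe the learner. Abbreviate the type $(S_t,\sigma)$ to $(t,\sigma)$, and write $\sigma_t(w)$ for $\sigma_{S_t}(w)$. For each type, the learner stores a set $I_{t,\sigma}$ of insides and an equally large set $O_{t,\sigma}$ of outsides. Both are initially empty, and their reward matrix is kept invertible over $\mathbb F_2$.

We work with formal sums of insides over $\mathbb F_2$, and extend $\cup$ and $R$ multilinearly. For an inside $p$ of type $(t,\sigma)$, let $\Pi p$ be the unique sum of members of $I_{t,\sigma}$ such that
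$$R(\Pi p\cup o)=R(p\cup o)\qquad\text{for all }o\in O_{t,\sigma}.$$
Extend $\Pi$ linearly. For $w\in\mathcal P_c$, put $w_t=w|_{S_t}$ and define, from the leaves upward,
$$\psi_t=\begin{cases}w_t&\text{if $t$ is a leaf},\\ \varphi_{t_1}\cup\varphi_{t_2}&\text{if $t$ has children $t_1,t_2$},\end{cases}\qquad\qquad\varphi_t=\Pi\psi_t.$$
Here $\Pi$ is taken for the type $(t,\sigma_t(w))$. By two applications of Lemma 3, every term of $\psi_t$ is an inside of this type.

At the root, the insides are whole trajectories and the only outside is $\emptyset$. The hypothesis is
$$h(w)=R(\varphi_{\mathrm{root}}).$$
On receiving a counterexample $w$, the learner calls Refine$(\mathrm{root},\emptyset)$.

> **Algorithm 1: Processing a Counterexample $w$**
>
> **Function** Refine$(t,o)$:
>
> 1. **If** $R(\varphi_t\cup o)\ne R(\psi_t\cup o)$, choose a term $p$ of $\psi_t$ with $R(\Pi p\cup o)\ne R(p\cup o)$. Add $p$ to $I_{t,\sigma_t(w)}$ and $o$ to $O_{t,\sigma_t(w)}$, and stop.
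> 2. **Else if** $R(\varphi_{t_1}\cup\varphi_{t_2}\cup o)\ne R(w_{t_1}\cup\varphi_{t_2}\cup o)$, choose a term $p$ of $\varphi_{t_2}$ with $R(\varphi_{t_1}\cup p\cup o)\ne R(w_{t_1}\cup p\cup o)$. Call Refine$(t_1,p\cup o)$.
> 3. **Else** call Refine$(t_2,w_{t_1}\cup o)$.

**Theorem 3.** *On NMRDPs of directed treewidth $k$, this deterministic learner solves $\mathrm{PI}_c$ in time $(nN)^{O(c(k+1))}\,\mathrm{poly}(|M|)$.*

*Proof.* We claim that in every call, $o$ is an outside of type $(t,\sigma_t(w))$ and
$$R(\varphi_t\cup o)\ne R(w_t\cup o).\tag{1}$$
This holds at the root because $w$ is a counterexample.

Suppose that it holds at $t$. If $t$ is a leaf, then $\psi_t=w_t$ and step 1 applies. Otherwise, the sets $S_{t_1}$, $S_{t_2}$ and $X^+\setminus S_t$ are disjoint. Applying Lemma 3 to $w$ on these sets shows that every union evaluated in the call is a legal query. It also shows that the outside passed to a child has the required type.

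The terms chosen in steps 1 and 2 exist by linearity, and the choice in step 2 gives (1) at $t_1$. In step 3, both tests have failed, so
$$R(w_{t_1}\cup\varphi_{t_2}\cup o)=R(\varphi_t\cup o)\ne R(w_{t_1}\cup w_{t_2}\cup o).$$
This is (1) at $t_2$, and the claim follows.

The recursion therefore ends in step 1. Subtracting the combination $\Pi p$ of old rows from the new row leaves $(0,\dots,0,1)$, so the enlarged matrix is invertible. Each counterexample thus increases the total rank of the stored matrices by one. By Lemmas 4 and 5, this total is at most
$$D=(2N+1)\sum_{j\le z}\big((N+1)^2n\big)^j=(nN)^{O(c(k+1))}.$$

It remains to make $h$ computable without queries. Before each equivalence query, the learner records the stored matrices and queries each of the following unions that forms a member of $\mathcal P_c$:

- at an internal node, a stored inside of each child together with a stored outside of the node;
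- at a leaf, any admissible list together with a stored outside.

These answers cover every reward needed to compute the vectors $\varphi_t$ for any $w\in\mathcal P_c$. Linear algebra then evaluates $h$. There are at most $D+1$ rounds, each taking time polynomial in $D$, $(N+1)^c$ and $|M|$. □

The hypothesis is not a DFA, but we can still plan with it. We use the rank-based technique of (Bodlaender et al. 2015).

**Corollary 1.** *Given integer arc costs and the confirmed hypothesis, we can find a cheapest rewarded trajectory in $\mathcal P_c$, if one exists, within the time bound of Theorem 3 and without further queries.*

*Proof.* The cost of a family of lists is the total cost of the arcs that it records. Say that a family of admissible lists on $S_t$ *fits* $\sigma$ if following the lists exhausts them and produces segments with the entries and exits prescribed by $\sigma$. This is easy to test.

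When $\sigma$ is the signature of a member of $\mathcal P_c$, the proof of Lemma 3 shows that the fitting families are exactly the insides of type $(t,\sigma)$. Such a family and $\sigma$ determine all signatures below $t$, and hence the vector $\varphi_t$. For other sequences $\sigma$, use the same recursion with missing rewards read as $0$.

Proceed up the tree. For each $\sigma$ of length at most $z$, the candidates are the families that fit $\sigma$, drawn from all lists at a leaf and from unions of families kept at the two children otherwise. Scan the candidates by increasing cost. Keep one whenever its vector is independent of those already kept for this type. At most $|I_{t,\sigma}|$ are kept.

By induction, using Lemma 3 and bilinearity, the vector $\varphi_t$ of any $w\in\mathcal P_c$ is a sum of vectors of kept families of type $(t,\sigma_t(w))$, none costing more than $w_t$. At the root, $h=R$ is linear in this vector. If $R(w)=1$, some kept trajectory of no greater cost therefore has reward $1$. □

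Finally, we allow the experiments to use memory. A trajectory of load $\mu$ can be followed with positive probability by a policy with $\mu$ memory states. Indeed, the current state and the index of the current visit to it determine the position along the trajectory.

**Theorem 4.** *Fix $\mu\ge1$. Consider identifying $R$ on all trajectories of load at most $\mu$, with counterexamples drawn from this set.*

1. *There is a polynomial learner for all NMRDPs whose membership queries have load at most $2\mu$. For $\mu=1$, each query can be followed by a policy with one bit of memory.*
2. *If membership queries must have load at most $2\mu-1$, a polynomial learner exists only if $\mathrm{BP}$ has one.*

*Proof.* For part 1, we no longer append $\dashv$. Store all counterexamples. For each state $x$, let $U_x$ contain their prefixes that end at $x$. Let $V_x$ contain the empty sequence and their suffixes that follow a visit to $x$.

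Query $uv$ for all $u\in U_x$ and $v\in V_x$. These queries have load at most $2\mu$. For $\mu=1$, a policy follows $u$, sets its bit on reaching $x$, and then follows $v$.

Call two members of $U_x$ equivalent if their rows of answers agree. Prefixes that reach the same environment state and DFA state are equivalent, so there are at most $nN$ classes. Draw an edge $[u]\to[uy]$ whenever $uy$ is a stored prefix and $y$ is a state.

On input $w=x_0\cdots x_T$, the hypothesis looks for a path of classes $K_0=[x_0],K_1,\dots,K_T$ in which the members of $K_i$ end at $x_i$. If there is one, it takes the lexicographically first and outputs the common reward of $K_T$. Otherwise it outputs $0$.

Consider a counterexample $w$ after the first. Two cases arise.

*There is no such path.* Then $w$ uses a transition of the product of $G(M)$ with the DFA that no stored counterexample uses. Otherwise its true run would supply a path. This case occurs at most $nN^2$ times.

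*There is a path.* We use a hybrid argument as in (Rivest and Schapire 1993). For $i<T$, choose $u_i\in K_i$ with $u_ix_{i+1}\in K_{i+1}$. Put $u'_0=x_0$, $u'_{i+1}=u_ix_{i+1}$ and $v_i=x_{i+1}\cdots x_T$. Then
$$R(u'_0v_0)=R(w),\qquad u_iv_i=u'_{i+1}v_{i+1},\qquad R(u'_Tv_T)=h(w).$$
Since $R(w)\ne h(w)$, some $i<T$ has $R(u'_iv_i)\ne R(u_iv_i)$. Both prefixes belong to $K_i$, so storing $w$ splits this class. Classes never merge, so this case occurs at most $nN$ times.

There are $O(nN^2)$ counterexamples, each with at most $\mu N$ states. The learner is therefore polynomial.

For part 2, add a loop at every pivot of the open braid, an action that takes it, and a proposition that marks the pivots. Require a well-formed lap to occupy each of its pivots for exactly $\mu$ consecutive steps. Then $w(\xi)$ has load $\mu$. By $(*)$, a well-formed trajectory whose laps write different words has load $2\mu$, and so cannot be queried. The simulation in Lemma 2 applies unchanged. □

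## Conclusion

For a fixed bound on revisits, we classified positional inference over all butterfly-minor-closed classes of environments. It is polynomial when directed treewidth is bounded, and otherwise equivalent to learning branching programs. Assuming pseudorandom functions in $\mathsf{NC}^1$, the exponent of our learner is optimal up to a constant factor for $k\ge1$, and randomized stationary exploration does not make gridworlds tractable. One bit of memory suffices to learn the reward on simple paths in every environment.

For unbounded load, we proved conditional hardness at directed treewidth one, but did not classify the tractable graph classes. We also leave open whether the polynomial learners can be made to return small DFAs.

## References

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2).

Angluin, D.; and Kharitonov, M. 1995. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2).

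Bagan, G.; Bonifati, A.; and Groz, B. 2020. A trichotomy for regular simple path queries on graphs. *Journal of Computer and System Sciences*, 108.

Beimel, A.; Bergadano, F.; Bshouty, N. H.; Kushilevitz, E.; and Varricchio, S. 2000. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3).

Bodlaender, H. L.; Cygan, M.; Kratsch, S.; and Nederlof, J. 2015. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243.

de Oliveira Oliveira, M. 2016. An algorithmic metatheorem for directed treewidth. *Discrete Applied Mathematics*, 204.

Ding, Y.; Jain, A.; and Komargodski, I. 2026. Pseudorandom functions in $\mathsf{NC}^1$ from LWE/LPN/CDH. *arXiv:2608.25213*.

Dohmen, T.; Topper, N.; Atia, G.; Beckus, A.; Trivedi, A.; and Velasquez, A. 2022. Inferring probabilistic reward machines from non-Markovian reward processes for reinforcement learning. *arXiv:2107.04633*.

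Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2).

Gaon, M.; and Brafman, R. 2020. Reinforcement learning with non-Markovian rewards. In *AAAI*.

Habrard, A.; and Oncina, J. 2006. Learning multiplicity tree automata. In *ICGI*.

Icarte, R. T.; Klassen, T.; Valenzano, R.; and McIlraith, S. 2018. Using reward machines for high-level task specification and decomposition in reinforcement learning. In *ICML*.

Johnson, T.; Robertson, N.; Seymour, P. D.; and Thomas, R. 2001. Directed tree-width. *Journal of Combinatorial Theory, Series B*, 82(1).

Kawarabayashi, K.; and Kreutzer, S. 2015. The directed grid theorem. In *STOC*. Full version: *arXiv:1411.5681*, Theorem 1.2.

Kearns, M.; and Valiant, L. 1994. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1).

Kharitonov, M. 1993. Cryptographic hardness of distribution-specific learning. In *STOC*.

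Leucker, M.; and Neider, D. 2012. Learning minimal deterministic automata from inexperienced teachers. In *ISoLA*.

Marušić, I.; and Worrell, J. 2015. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16.

Moeller, M.; Wiener, T.; Solko-Breslin, A.; Koch, C.; Foster, N.; and Silva, A. 2023. Automata learning with an incomplete teacher. In *ECOOP*.

Naor, M.; and Reingold, O. 2004. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2).

Pitt, L.; and Warmuth, M. K. 1990. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3).

Rens, G.; Raskin, J.-F.; Reynouard, R.; and Marra, G. 2020. Online learning of non-Markovian reward models. *arXiv:2009.12600*.

Rivest, R. L.; and Schapire, R. E. 1993. Inference of finite automata using homing sequences. *Information and Computation*, 103(2).

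Topper, N.; Atia, G.; Trivedi, A.; and Velasquez, A. 2022. Active grammatical inference for non-Markovian planning. In *ICAPS*.

Valiant, L. G. 1981. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, C-30(2).

Xu, Z.; Wu, B.; Ojha, A.; Neider, D.; and Topcu, U. 2021. Active finite reward automaton inference and reinforcement learning using queries and counterexamples. In *CD-MAKE*.
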